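# Short Proofs of the Incentive Theorems for Real-time Storage Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incentives of energy storage resources (ESRs) under single-bus rolling-window dispatch with convex bid-in costs are revisited. Chen, Tong and Guo proved that temporal locational marginal pricing (TLMP) leaves an ESR no lost opportunity cost, whatever the forecast errors, and that truthful bidding is then optimal for a price-taker. Here this theorem follows from one substitution in the operator's Lagrangian, with no optimality conditions or multipliers for the ESR's own scheduling problem. Their two companion theorems on uniform prices receive similarly short proofs, and the second is strengthened. Suppose bids are linear and each window has a unique optimal dispatch. Then an ESR that is marginal in some interval, and stays off its state-of-charge limits from then on, can increase its uplift and its profit by misreporting at every fixed uniform price.

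*Index Terms:* energy storage, rolling-window dispatch, lost opportunity cost, truthful bidding.

## I. Introduction

Under rolling-window dispatch, an operator plans several intervals ahead, implements the first, and plans again with a new forecast. The schedule that an energy storage resource (ESR) ends up following is thus assembled from many optimizations. At the realized locational marginal prices (LMP), another schedule may have earned more. The shortfall is the ESR's lost opportunity cost (LOC). An uplift can repay it, but the uplift is computed from the ESR's own bid and can be manipulated.

Chen, Tong and Guo [1] address this with temporal locational marginal pricing (TLMP), which adjusts LMP by the shadow price of each ESR's state of charge (SOC). Their main result [1, Thm. 3] is that TLMP yields zero LOC and makes truthful bidding optimal for price-takers. Two companion results [1, Thms. 1 and 2] give conditions under which uniform prices have neither property.

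The proofs in [1] analyze the ESR's multi-interval self-scheduling problem through its Karush–Kuhn–Tucker (KKT) conditions and the sensitivity of its solution. We show that this analysis can be omitted from all three.

### A. Related Work

TLMP was introduced for ramp-limited generators in [2], [3]. It was carried to storage in [1], to stochastic dispatch in [4], and to SOC-dependent bids in [5]. Werner et al. [6] obtain per-stage and ex-post equilibrium prices for a broad class of dispatch procedures. More recent work [7], [8] studies uniform prices that reduce make-whole payments, a weaker goal than zero LOC.

The zero-LOC proofs in [1] and [4] collect the binding-interval KKT equations of all windows and compare them with a second KKT system for self-scheduling. These two proofs are our point of comparison. We have not compared with the proofs in [5], [6], which treat different models.

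The decomposition used here is classical: a minimizer of a separable Lagrangian minimizes each of its terms, as in Everett [9]. Both [3] and [1, eq. (7)] offer this separation as the intuition for TLMP. Our observation is that it is a complete proof once the power limits are left undualized. The passage from zero LOC to truthful bidding is the one in [1].

### B. Summary of Contributions

Theorems are numbered as in [1]. First, we prove the main result, Theorem 3, from the inequality that defines optimal multipliers. The bids need not be differentiable, and neither the dispatch nor the multipliers need be unique.

Second, we give elementary proofs of Theorems 1 and 2. Theorem 2 still assumes linear bids and a unique dispatch. It no longer needs a second ESR or a nondegeneracy condition on the price.

| Result | Proof in [1] | Proof here |
|---|---|---|
| Theorem 1 | KKT system for self-scheduling, vanishing multipliers, four cases | Perturb one power |
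| Theorem 2 | Differentiate the profit through the optimal self-schedule | Scale or perturb the bid margins |
| Theorem 3 | Two KKT systems, construction of multipliers, KKT sufficiency | Substitute one interval's powers and sum |

## II. Dispatch and Pricing Models

There are $N$ generators and $M$ ESRs at one bus, and the horizon is $\mathscr H=\{1,\dots,T\}$. Window $t$ covers $\mathscr H_t=\{t,\dots,t+W-1\}$. Its decision vector $x$ lists generation $g^G_{n\tau}$, discharging power $g^D_{i\tau}$, charging power $g^C_{i\tau}$ and SOC $E_{i\tau}$ for $\tau\in\mathscr H_t$. Its bid-in cost is

$$
F_t(x)=\sum_{\tau\in\mathscr H_t}\Big(\sum_n f^G_{n\tau}(g^G_{n\tau})+\sum_i\big(f^D_{i\tau}(g^D_{i\tau})-f^C_{i\tau}(g^C_{i\tau})\big)\Big).
$$

The functions $f^G$, $f^D$ and $-f^C$ are continuous and convex. Convexity is implicit in [1], where KKT conditions are used to certify optimality.

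Let $X_t$ be the set defined by the inequality constraints. These are the generators' capacity and ramp limits, the SOC limits $\underline E_i\le E_{i\tau}\le\bar E_i$, and the power limits

$$
(g^D_{i\tau},g^C_{i\tau})\in B_i:=[0,\bar g_i^D]\times[0,\bar g_i^C].
$$

Given forecasts $\hat d_\tau$ and efficiencies $\xi^C,\xi^D\in(0,1]$, the operator solves

$$
\begin{aligned}
\min_{x\in X_t}\quad &F_t(x)\\
\lambda_\tau:\quad &b_\tau(x):=\sum_n g^G_{n\tau}+\sum_i(g^D_{i\tau}-g^C_{i\tau})-\hat d_\tau=0,\\
\phi_{i\tau}:\quad &c_{i\tau}(x):=E_{i(\tau-1)}+\xi^Cg^C_{i\tau}-g^D_{i\tau}/\xi^D-E_{i\tau}=0,
\end{aligned}\tag{1}
$$

where the equalities hold for all $i$ and all $\tau\in\mathscr H_t$. Quantities in interval $t-1$ are fixed at their realized values. Every window is assumed feasible. Its solution is denoted by $x^t$, and only the interval-$t$ entries are implemented.

Prices are formed from optimal multipliers $(\lambda^*,\phi^*)$ of window $t$. Put

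$$
L_t(x)=F_t(x)-\sum_\tau\lambda^*_\tau b_\tau(x)-\sum_{i,\tau}\phi^*_{i\tau}c_{i\tau}(x).\tag{2}
$$

That the multipliers are optimal means

$$
L_t(x)\ge L_t(x^t)\qquad\text{for all }x\in X_t.\tag{3}
$$

Multipliers specified by KKT conditions, as in [1], satisfy this definition. Indeed, the full Lagrangian is convex and stationary at $x^t$, so it is minimized there. It is $L_t$ plus inequality terms, which vanish at $x^t$ and are nonpositive on $X_t$.

The rolling-window LMP (R-LMP) in interval $t$ is the multiplier $\lambda_t^*$ of window $t$.

## III. Dispatch-Following Incentives

### A. Lost opportunity cost

Fix an ESR and drop its index. A schedule is a sequence $\mathbf p=(p_1,\dots,p_T)$ of pairs $p_t=(p_t^D,p_t^C)$. The set $P$ of feasible schedules is defined by

$$
p_t\in B,\qquad \underline E\le E_0+\sum_{\tau\le t}\big(\xi^Cp^C_\tau-p^D_\tau/\xi^D\big)\le\bar E\qquad(t\in\mathscr H),
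$$

where $E_0$ is the initial SOC. The realized dispatch $\mathbf g=(g_1,\dots,g_T)$ lies in $P$, since each window starts from the SOC left by the previous one.

At discharging and charging prices $\boldsymbol\pi=(\pi_t^D,\pi_t^C)_{t\in\mathscr H}$, the bid-in surplus of a pair $p\in B$ in interval $t$ is

$$
s_t(p)=\pi_t^Dp^D-f_t^D(p^D)+f_t^C(p^C)-\pi_t^Cp^C.
$$

With $S(\mathbf p)=\sum_t s_t(p_t)$, the lost opportunity cost is

$$
\mathrm{LOC}=\max_{\mathbf p\in P}S(\mathbf p)-S(\mathbf g)\ \ge 0.\tag{4}
$$

A price is *uniform* if $\pi_t^D=\pi_t^C=\pi_t$, with the same $\pi_t$ for all participants.

### B. Conditions for positive LOC

Call an ESR *free at $t^*$* if both of the following hold:

- One of its powers $g^a_{t^*}$, with $a\in\{D,C\}$, lies in $(0,\bar g^a)$.
- Its realized SOC lies in $(\underline E,\bar E)$ in intervals $t^*,\dots,T$.

These are conditions 2) and 3) of [1, Thm. 1]. The ESR's *marginal bid* is then $(f^a_{t^*})'(g^a_{t^*})$, when this derivative exists.

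**Theorem 1** (Uniform prices and LOC [1]). *If two ESRs are free at the same $t^*$ and have distinct marginal bids there, then under every uniform price at least one of them has positive LOC.*

The proof is in Appendix A.

## IV. Truthful-Bidding Incentives

### A. Profit of a price-taker

Let $\boldsymbol\theta$ parameterize the ESR's bid curves, with $\boldsymbol\theta^*$ giving its true curves. Other bids and all forecasts are held fixed. Write $\mathbf g(\boldsymbol\theta)$ for its dispatch and $S^*$ for the surplus $S$ computed with the true curves.

A price-taker is an ESR whose bid does not change its price $\boldsymbol\pi$. Its profit [1, eq. (5)] is true surplus plus uplift:

$$
\Pi(\boldsymbol\theta)=S^*(\mathbf g(\boldsymbol\theta))+\mathrm{LOC}(\boldsymbol\pi,\boldsymbol\theta).\tag{5}
$$

The last term is (4) for the bid $\boldsymbol\theta$ and the dispatch $\mathbf g(\boldsymbol\theta)$.

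### B. Conditions for profitable misreporting

A linear bid has $f_t^a(z)=\theta_t^az$ for $a\in\{D,C\}$. As in [1], its parameters are chosen interval by interval.

**Theorem 2** (Uniform prices and misreporting). *Suppose all bids are linear and each window (1) has a unique solution under truthful bidding. If an ESR is free at some $t^*$ in the truthful dispatch, then for every fixed uniform price, $\boldsymbol\theta^*$ is not a local maximum of its profit (5).*

The proof is in Appendix B. A linear program without dual degeneracy has a unique solution, because strictly positive reduced costs force every nonbasic variable to vanish at any optimum. Applying Theorem 2 to each of the two ESRs in [1, Thm. 2] therefore gives that theorem, including the degenerate prices it excludes.

## V. Incentives under TLMP

The rolling-window TLMP (R-TLMP) of ESR $i$ in interval $t$ uses the multipliers of window $t$:

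$$
\pi^D_{it}=\lambda_t^*-\phi^*_{it}/\xi^D,\qquad \pi^C_{it}=\lambda_t^*-\xi^C\phi^*_{it}.\tag{6}
$$

**Theorem 3** (Zero LOC and truthful bidding under R-TLMP [1]). *In the convex model of Section II, the following hold for every ESR, all forecasts, and any choice of optimal solutions and multipliers.*

1. *Whatever the ESR bids, its LOC at the resulting R-TLMP is zero.*
2. *At the R-TLMP $\boldsymbol\pi$ that results from truthful bidding, $S^*(\mathbf g(\boldsymbol\theta))\le S^*(\mathbf g(\boldsymbol\theta^*))$ for every bid $\boldsymbol\theta$.*
3. *Truthful bidding is optimal for a price-taker: $\Pi(\boldsymbol\theta)\le\Pi(\boldsymbol\theta^*)$ for every bid $\boldsymbol\theta$ that leaves $\boldsymbol\pi$ unchanged.*

The proof is in Appendix C. Parts 1 and 3 are the statement in [1]. Part 2 covers the reading of price-taking in [4, eq. (11)], where the ESR merely assumes that its price is fixed and expects no uplift. Section VI shows that the price-taking assumption is needed.

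## VI. Case Study

Take $T=W=2$. One generator has capacity 10, nonbinding ramp limits, and marginal costs $30,20,10$ in intervals $1,2,3$. One lossless ESR has power limits 4, SOC range $[0,5]$, initial SOC 3, and true slopes $\theta^{D*}=5$, $\theta^{C*}=1$. Demand is 8 in both settled intervals. Window 1 forecasts $\hat d_2=12$, and window 2 forecasts $\hat d_3=11$.

In each window, the unique optimum keeps just enough energy for the forecast shortage and discharges the rest at once. The ESR therefore discharges $(1,1)$ and has SOC $(2,1)$, so it is free at $t^*=1$.

*R-LMP.* The prices are $(30,20)$ and the ESR's surplus is 40. Selling all three units in interval 1 would earn 75, so the LOC is 35. The bid $\boldsymbol\theta^D=(4.5,4.7)$, $\boldsymbol\theta^C=(0.42,0.62)$ widens every gap between price and bid by 2%. It changes neither dispatch nor prices, and it raises the uplift to 35.7.

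*R-TLMP.* The SOC prices are $(25,15)$, so all prices in (6) equal 5 and the LOC is zero. This ESR is not a price-taker under R-TLMP. Bidding $\theta^D=5+\varepsilon$, for small $\varepsilon>0$, raises its price to $5+\varepsilon$ and its profit by $2\varepsilon$. The same gain would appear in (5) as an uplift if the price were artificially held at 5. Part 3 of Theorem 3 thus cannot be extended to bids that move the price.

## VII. Conclusions

With convex bid-in costs, an ESR's TLMP surplus in an interval is the negative of its term in that window's Lagrangian. Zero LOC and truthful bidding by price-takers follow from this identity. Under the hypotheses of Theorems 1 and 2, the failures of uniform pricing follow from perturbing one power and rescaling the bid margins.

## VIII. Appendix

### A. Proof of Theorem 1

Let an ESR be free at $t^*$, and add $h$ to its interior power $g^a_{t^*}$. Its SOC shifts by $-h/\xi^D$ or $\xi^Ch$ from $t^*$ onward, so the schedule stays in $P$ for all small $|h|$. If the LOC is zero, then $h=0$ is a local maximum of the surplus, and the derivative in $h$ vanishes. Hence

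$$
\mathrm{LOC}=0\quad\Longrightarrow\quad \pi_{t^*}=(f^a_{t^*})'(g^a_{t^*}).\tag{7}
$$

One price cannot equal two distinct marginal bids. ∎

### B. Proof of Theorem 2

The dispatch equals $\mathbf g:=\mathbf g(\boldsymbol\theta^*)$ for all $\boldsymbol\theta$ near $\boldsymbol\theta^*$, by induction over the windows. If the earlier solutions are unchanged, window $t$ has the same feasible polytope. Its unique minimizer is strictly cheaper than each of the finitely many other vertices, and it remains so after a small change of bid.

Describe a bid by its margins $m_t^D=\pi_t-\theta_t^D$ and $m_t^C=\theta_t^C-\pi_t$, with $\mathbf m^*$ the truthful margins. Near $\mathbf m^*$, (5) becomes

$$
\Pi=\mathbf m^*\cdot\mathbf g+\ell(\mathbf m),\qquad \ell(\mathbf m):=\max_{\mathbf p\in P}\mathbf m\cdot(\mathbf p-\mathbf g)\ge0 .
$$

If $\ell(\mathbf m^*)>0$, the margins $(1+\varepsilon)\mathbf m^*$ gain $\varepsilon\,\ell(\mathbf m^*)>0$ for all small $\varepsilon>0$. If $\ell(\mathbf m^*)=0$, any nearby $\mathbf m$ with $m^a_{t^*}\ne0$ gains $\ell(\mathbf m)$, which is positive by (7). ∎

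### C. Proof of Theorem 3

Fix an ESR, an interval $t$ and a pair $p\in B$. In $x^t$, replace the ESR's pair $g_t$ by $p$ and change nothing else. The new point lies in $X_t$, because $X_t$ restricts this pair only to $B$. By (2) and (6), the terms of $L_t$ that contain the pair are

$$
f_t^D(p^D)-f_t^C(p^C)-\lambda_t^*(p^D-p^C)-\phi_t^*\big(\xi^Cp^C-p^D/\xi^D\big)=-s_t(p).
$$

So (3) reads $s_t(p)\le s_t(g_t)$. Summing over $t$ gives

$$
S(\mathbf p)\le S(\mathbf g)\qquad\text{for all }\mathbf p\in P.\tag{8}
$$

Since $\mathbf g\in P$, this is part 1. Part 2 is (8) for the truthful bid, with $\mathbf p=\mathbf g(\boldsymbol\theta)$. If $\boldsymbol\theta$ leaves $\boldsymbol\pi$ unchanged, part 1 makes the uplift in (5) zero at both $\boldsymbol\theta$ and $\boldsymbol\theta^*$, so part 2 gives part 3. ∎

*Remark.* The same substitution applies to any feasible $x^t$, any multipliers, and continuous bids that need not be convex. Since $L_t(x^t)=F_t(x^t)$, it lowers $L_t$ by at most the primal–dual gap $\gamma_t=F_t(x^t)-\min_{X_t}L_t$. Making it for all ESRs at once gives $\sum_i\mathrm{LOC}_i\le\sum_t\gamma_t$ at the prices (6). This is a rolling-window counterpart of the relation between uplift and duality gap in [10].
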